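# The exact K-step order of damped square-root and power Newton steps for convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache's path-following method for a convex quadratic program (QP) applies Newton's method to the centering equations transformed by $\varphi(t)=\sqrt t$. For every power $\varphi(t)=t^a$, $a>0$, we determine how far a fixed number $K$ of such steps can reduce the duality gap in the worst case. The start is near the $\mu$-center, with $\mu\to0$. The barrier targets in $[0,\mu]$ and the step lengths in $(0,1]$ may be chosen with full knowledge of the problem. We construct a QP with $8K+2$ variables, and starting points in arbitrarily narrow neighborhoods of its central path, from which the gap stays above a constant times $\mu^{\omega_K(a)}$. The exponent $\omega_K(a)$ is explicit, and it is attained on every primal-dual strictly feasible QP. For the square root it equals $1,\frac32,2,\frac52,3,4,\dots$ and lies between $2^{\lfloor K/3\rfloor}$ and $2^{K/3}$. For $K\ge2$, every other power has a strictly smaller exponent.

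**Mathematical subject classification:** 90C20, 90C51, 90C60.

**Key words:** convex quadratic programming, interior point methods, order of convergence, lower bounds, strict complementarity.

## 1 Introduction

We study the convex quadratic program (QP)

$$\min_x\ c^Tx+\tfrac12x^TQx\quad\text{s.t. } Ax=b,\ x\ge0, \tag{1}$$

together with its dual

$$\max_{x,y,z}\ b^Ty-\tfrac12x^TQx\quad\text{s.t. } A^Ty+z-Qx=c,\ z\ge0, \tag{2}$$

where $Q\in\mathbb R^{n\times n}$ and $A\in\mathbb R^{m\times n}$.

Following Darvay's work on linear programs [2], Achache [1] writes the centering equations as $\varphi(x_iz_i/\mu)=\varphi(1)$ before linearizing them. For $\varphi(t)=\sqrt t$ he obtains a polynomial short-update algorithm whose full steps converge quadratically to a fixed $\mu$-center. The duality gap decreases only linearly, because $\mu$ does. We ask how much faster it could decrease near a solution, if the barrier parameters, the step lengths and the power in $\varphi(t)=t^a$ were chosen as well as possible.

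The difficulty is that a QP, unlike a linear program, may have no strictly complementary solution. If it has one, the predictor-corrector method of Mizuno, Todd and Ye [8] converges quadratically, as shown by Ye and Anstreicher [15]. If it has none, the classical first-order methods converge only linearly; see [15] and Monteiro and Wright [10]. Superlinear convergence has been recovered by estimating the optimal partition (Mizuno [7]) or by using higher derivatives of the path (Sturm [13]; Stoer, Wechs and Mizuno [12]). The second approach was recently developed for semidefinite problems in [9].

The negative results in [10, 15] do not answer our question. The simplest obstruction for the classical direction is $\min\{\frac12x^2:x\ge0\}$, whose complementarity equation has a double root. The square root makes this root simple, and one full step reaches any prescribed center. A lower bound for Achache's direction therefore needs a different mechanism.

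We measure the order reached in a fixed number $K$ of steps, in the spirit of Kung and Traub's study of root finding [6]. The start is any point in a neighborhood of the $\mu$-center, the targets lie in $[0,\mu]$, and the step lengths lie in $(0,1]$. We prove that the best gap which square-root steps can guarantee on all problems, as $\mu\to0$, is of order $\mu^{\omega_K(1/2)}$, where

$$\omega_K(\tfrac12)=\max\Big\{\prod_j\frac{k_j+1}{2}\ :\ k_j\text{ positive integers},\ \sum_jk_j=K\Big\}. \tag{3}$$

Thus three steps are necessary and sufficient for order two, and the best order per step is $\sqrt[3]{2}$. We also find the exact exponent for every other power $a>0$. For $K\ge2$ it is strictly smaller than (3).

The main result is the lower bound. It allows the parameters to depend on all the data, and it requires no centrality of the iterates after the start. We know of no earlier sharp bound of this kind for these directions. It concerns a fixed $K$, on an example whose size grows linearly with $K$, and it does not apply to the methods of [7, 9, 12, 13].

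Section 2 defines the steps and the exponents. Section 3 contains the example and the lower bound. Section 4 gives a scheme that attains the bound, and Section 5 concludes.

Products, quotients and powers of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. For positive quantities, $f\gtrsim g$ means $g=O(f)$.

## 2 The statement of the problem

All problems satisfy the assumptions of [1].

- **(PSD)** $Q$ is symmetric positive semidefinite.
- **(IPC)** Problems (1) and (2) have a common feasible triple with $x>0$ and $z>0$.
- **(FR)** $A$ has full row rank.

Let $\mathcal M$ be the affine space of pairs $(x,z)$ that satisfy the equality constraints of (1) and (2) for some $y$. Its direction space $\mathcal L$ is monotone:

$$p^Tq=p^TQp\ge0\quad\text{for all }(p,q)\in\mathcal L. \tag{4}$$

A pair in $\mathcal M$ is *interior* if $x>0$ and $z>0$. Its gap is $x^Tz$, and we write $w=xz$. The proximity measure of [1] defines the neighborhoods

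$$\mathcal N(\tau,\mu)=\{(x,z)\text{ interior}:\ \|e-\sqrt{w/\mu}\|\le\tau\}.$$

Fix $a>0$. For $\varphi(t)=t^a$ and a *target* $\hat\mu$, the Newton direction at an interior pair is the unique $(\Delta x,\Delta z)\in\mathcal L$ with

$$z\Delta x+x\Delta z=\frac1a\left(\hat\mu^aw^{1-a}-w\right).$$

The case $a=1$ is classical, and $a=\frac12$ is system (8) of [1]. We allow $\hat\mu=0$, which gives a multiple of the affine scaling direction. A *step* of length $\alpha\in(0,1]$ leads to $(\tilde x,\tilde z)=(x,z)+\alpha(\Delta x,\Delta z)$. Equivalently, $(\tilde x,\tilde z)\in\mathcal M$ and

$$\frac{\tilde x_i}{x_i}+\frac{\tilde z_i}{z_i}=r(w_i),\qquad r(w)=2(1-\beta)+2\gamma w^{-a},\qquad \beta=\frac{\alpha}{2a},\quad\gamma=\beta\hat\mu^a. \tag{5}$$

A *run* is a succession of steps whose iterates are all interior. Each step has its own target and length.

**Definition 2.1.** The order $\omega$ is *attainable in $K$ steps* on a problem if there are $\tau,M,\bar\mu>0$ with the following property. For every $\mu\in(0,\bar\mu]$ and every start in $\mathcal N(\tau,\mu)$, some run of $K$ steps with targets in $[0,\mu]$ ends with gap at most $M\mu^\omega$.

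We seek the largest order that is attainable on every problem. For $0<a\le\frac12$, consider the two maps

$$\mathsf P:(D,E)\mapsto\left(D,\ E+\tfrac12D\right),\qquad \mathsf C:(D,E)\mapsto\big((1-2a)D+2aE,\ E\big). \tag{6}$$

Let $\omega_K(a)$ be the largest first coordinate obtained from $(1,1)$ by a word of $K$ letters in $\mathsf P$ and $\mathsf C$. For $a>\frac12$, put $\omega_K(a)=1$. The first lemma collects the properties of these numbers.

**Lemma 2.2.** *Formula (3) holds, and $2^{\lfloor K/3\rfloor}\le\omega_K(\frac12)\le2^{K/3}$. If $K\ge2$ and $0<a<\frac12$, then $1+a\le\omega_K(a)<\omega_K(\frac12)$.*

**Proof.** Both maps preserve $1\le D\le E$, and neither decreases $D$. Since $\mathsf P$ leaves $D$ unchanged, some optimal word ends with $\mathsf C$.

For $a=\frac12$, a group of $k-1$ letters $\mathsf P$ followed by $\mathsf C$ multiplies a pair $(D,D)$ by $(k+1)/2$. This proves (3), and groups of three give the lower estimate. The inequality $(k+1)/2\le2^{k/3}$ holds for $k\le3$. It extends by induction, because $(k+2)/(k+1)\le5/4<2^{1/3}$ for $k\ge3$. This gives the upper estimate.

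Now let $a<\frac12$ and $K\ge2$. Applying $\mathsf P$ and then $\mathsf C$ gives $D=1+a$, so every optimal word contains $\mathsf P$. Along any word, the pair for $a$ is componentwise at most the pair for $\frac12$. After the first $\mathsf P$, the pair for $a$ always has $D<E$. A final $\mathsf C$ therefore gives a first coordinate smaller than $E$, and hence smaller than the one obtained for $\frac12$. $\square$

## 3 The example and the lower bound

### 3.1 The example

Consider the following problem with $n=2m$ variables:

$$\min\ \tfrac12\sum_{i=0}^{m-1}u_i^2\quad\text{s.t. }\ \xi_i+i\,u_i=1,\quad u_i,\xi_i\ge0\qquad(i=0,\dots,m-1). \tag{7}$$

Let $s_i$ and $t_i$ be the dual slacks of $u_i$ and $\xi_i$. We call $(u_i,\xi_i,s_i,t_i)$ *block $i$*. The space $\mathcal M$ is given by

$$\xi_i=1-i\,u_i,\qquad s_i=u_i+i\,t_i.$$

The three assumptions hold, and the gap is $\sum_i(u_i^2+t_i)$. The unique solution has $u=s=t=0$ and $\xi=e$, so it is not strictly complementary.

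Given $\eta,\zeta\in(0,\infty)^m$, we start from

$$u=\sqrt\mu\,\eta,\qquad t=\mu\,\zeta. \tag{8}$$

This point is interior for small $\mu$. As $\mu\to0$ we have $u_is_i/\mu\to\eta_i^2$ and $\xi_it_i/\mu\to\zeta_i$. Hence, for any $\tau>0$, it lies in $\mathcal N(\tau,\mu)$ when $(\eta,\zeta)$ is close to $(e,e)$ and $\mu$ is small.

A step acts on each block separately. Dropping the subscripts in block $i$, equation (5) gives

$$\tilde u=\frac{us\,r(us)-i\,u\,\tilde t}{u+s},\qquad \tilde t=t\left(r(\xi t)-1+\frac{i(\tilde u-u)}{\xi}\right). \tag{9}$$

These formulas suggest the mechanism. Reducing all the $t_i$ sharply requires $\beta\approx\frac12$. Such a step only halves $u$, and the term $i(\tilde u-u)$ limits its effect on $t$. Reducing $u$ sharply requires $\beta\approx1$, and then the positivity of $\tilde t$ bounds the target from below. Special parameters can produce cancellations in some blocks. We shall show that they cannot do so in all of them.

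### 3.2 Analysis of an arbitrary run

We argue along sequences of runs with $\mu\to0$, and suppress the sequence index. Two positive sequences $(U,T)$ are *scales* if $U\to0$ and $T=O(U^2)$. Block $i$ is *regular with profile* $(\eta_i,\zeta_i)$ if

$$u_i/U\to\eta_i\in(0,\infty),\qquad t_i/T\to\zeta_i\in(0,\infty).$$

Let $\Theta$ be the set of $(\sigma,\rho)\in\mathbb R^2\times\mathbb R^3$ with $\|\sigma\|_\infty=\|\rho\|_\infty=1$. When $a=\frac12$, we also require $\sigma\ge0$. The set $\Theta$ has dimension three. Each of its elements defines, for block $i$, the map

$$(\eta,\zeta)\mapsto\Big(\sigma_1\eta+\sigma_2\eta^{1-2a},\ \ \big(\rho_1-\tfrac i2\rho_3\eta\big)\zeta+\rho_2\zeta^{1-a}\Big). \tag{10}$$

The next lemma shows that, in the limit, every step acts on the profiles by such a map.

**Lemma 3.1.** *Let $0<a\le\frac12$. Consider a sequence of steps between interior pairs of (7), with targets tending to zero. Suppose that before the step at least one block is regular for the scales $(U,T)$. Then, along a subsequence, there are scales $(\tilde U,\tilde T)$ and an element of $\Theta$ with the following properties.*

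*(i) For every regular block, $(\tilde u_i/\tilde U,\tilde t_i/\tilde T)$ converges to the image of its profile under (10).*

*(ii) At least one of the following alternatives holds:*

$$(\mathsf P)\quad\tilde U\gtrsim U,\ \ \tilde T\gtrsim UT;\qquad\qquad(\mathsf C)\quad\tilde U\gtrsim U^{1-2a}T^a,\ \ \tilde T\gtrsim T.$$

**Proof.** In (5), $\beta$ is bounded and $\gamma\to0$. Put

$$F=\max\{|1-\beta|,\ \gamma U^{-2a}\},\qquad G=\max\{|1-2\beta|,\ 2\gamma T^{-a},\ U\},$$

$$\tilde U=FU,\qquad\tilde T=GT,\qquad R=(U^2/T)^a.$$

We have $F>0$, since otherwise $r\equiv0$ and the new pair would not be interior. Also $R\gtrsim1$, and $\tilde U\to0$ because $2a\le1$. Pass to a subsequence along which

$$\frac{(1-\beta,\ \gamma U^{-2a})}{F}\to\sigma,\qquad\frac{(1-2\beta,\ 2\gamma T^{-a},\ U)}{G}\to\rho.$$

If $a=\frac12$, then $\beta=\alpha\le1$, so $\sigma\ge0$. Thus $(\sigma,\rho)\in\Theta$.

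Take any regular block, with profile $(\eta,\zeta)$. In this block $\xi\to1$ and $s/u\to1$. Therefore

$$r(us)=O(F),\qquad r(\xi t)=O(FR).$$

By (5) and positivity, $0<\tilde u<u\,r(us)=O(\tilde U)$. Hence $\tilde u\to0$ and $\tilde\xi/\xi\to1$. Since $\tilde t>0$, equation (5) gives $r(\xi t)>\tilde\xi/\xi$, and so

$$FR\gtrsim1. \tag{11}$$

It follows that $G=O(1+FR)=O(F^2R^2)$. Moreover $R^2=O(U^2/T)$, because $2a\le1$ and $U^2/T\gtrsim1$. Thus $\tilde T=O(\tilde U^2)$, and $(\tilde U,\tilde T)$ are scales.

Again by (5) and positivity,

$$0<\tilde t<t\,r(\xi t)=O(FT^{1-a}U^{2a})=O(FU^2)=o(\tilde U).$$

The first formula in (9) now yields

$$\tilde u=\tfrac12u\,r(us)+o(\tilde U)=(1-\beta)u+\gamma u^{1-2a}+o(\tilde U). \tag{12}$$

Dividing by $\tilde U$ gives the first component of (10).

For the second component, note that $\gamma U^{1-2a}=O(U\gamma T^{-a})=o(G)$ and $U\le G$. Hence $\tilde U=O(G)$, and (12) gives $\tilde u-u=-\beta u+o(G)$. If $\rho_3>0$, then $G\to0$, which forces $\beta\to\frac12$. So $\beta U/G\to\rho_3/2$, whether $\rho_3$ is zero or not. The second formula in (9) then gives

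$$\tilde t/\tilde T\to\zeta\left(\rho_1+\rho_2\zeta^{-a}-\tfrac i2\rho_3\eta\right).$$

This proves (i).

Along a further subsequence, either $\beta\le\frac34$ throughout or $\beta>\frac34$ throughout. In the first case $F\ge\frac14$ and $G\ge U$, which gives $(\mathsf P)$. In the second case $G\ge\frac12$, and together with (11) this gives $(\mathsf C)$. $\square$

A sequence $\pi\in\Theta^K$ defines $K$ successive maps (10). We say that a block *vanishes* under $\pi$ if, for some $k\le K$, the first $k-1$ images of its starting profile are positive and the $k$-th image has a zero component.

We bound the set of starts for which all blocks can vanish by counting dimensions. Call a set *definable* if it is described by a first-order formula over the reals that uses real constants, polynomials, inequalities and the exponential function. These sets form an o-minimal structure (Wilkie [14]). They therefore have a dimension with the following properties [3, Chapters 3 and 4].

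- Nonempty finite sets have dimension zero. The dimension of a finite union is the largest dimension of its members, and dimensions add under products.
- If a definable set lies over a base of dimension $d$ and all its fibers have dimension at most $d'$, then it has dimension at most $d+d'$.
- Projections do not increase dimension, and a definable subset of $\mathbb R^k$ of dimension less than $k$ has measure zero.

For rational $a$, and in particular for $a=\frac12$, all the sets below are semialgebraic.

**Lemma 3.2.** *Let $0<a\le\frac12$ and $m\ge4K+1$. For almost every $(\eta,\zeta)\in(0,\infty)^{2m}$, no $\pi\in\Theta^K$ makes all $m$ blocks vanish.*

**Proof.** Fix $\pi$. Let $V_i\subset(0,\infty)^2$ be the set of starting profiles for which block $i$ vanishes. We claim that $\dim V_i\le1$ for all but at most $K$ indices $i$.

If $0<\kappa<1$ and $(c_1,c_2)\ne0$, the function $y\mapsto c_1y+c_2y^\kappa$ takes each value at most twice on $(0,\infty)$, since its derivative has at most one zero. So, for fixed $\eta$, the second component of (10) is at most two-to-one in $\zeta$, unless

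$$\rho_2=0\quad\text{and}\quad\rho_1=\tfrac i2\rho_3\eta. \tag{13}$$

Since $\rho\ne0$, condition (13) holds for at most one value of the product $i\eta$.

First let $a<\frac12$ and $i\ge1$. The first component of (10) depends only on $\eta$ and is at most two-to-one. Thus only finitely many starting values $\eta_i$ lead, at some step, to a zero first component or to (13). For every other $\eta_i$, only finitely many $\zeta_i$ lead to a zero second component. Hence $\dim V_i\le1$, and only $i=0$ can be exceptional.

Now let $a=\frac12$. The first component is $\sigma_1\eta+\sigma_2$. It is positive because $\sigma\ge0$, and it is injective unless $\sigma_1=0$. Up to and including the first step with $\sigma_1=0$, condition (13) therefore occurs for only finitely many starting values $\eta_i$, when $i\ge1$. After that step, the current value of $\eta$ depends on neither the block nor its starting profile. At each of the at most $K-1$ remaining steps, (13) then holds for at most one index $i$, which is determined by $\pi$. Exclude these indices and $i=0$. For all other indices the preceding argument gives $\dim V_i\le1$. This proves the claim.

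Consequently $\prod_iV_i$ has dimension at most $m+K$. The set of triples $(\pi,\eta,\zeta)$ for which all blocks vanish is definable, and these products are its fibers over $\Theta^K$. Its dimension is therefore at most $3K+m+K<2m$. So its projection to the $(\eta,\zeta)$-space has measure zero. $\square$

The two lemmas give the lower bound.

**Theorem 3.3.** *Let $a>0$, $K\ge1$ and $m\ge4K+1$. For almost every $(\eta,\zeta)\in(0,\infty)^{2m}$ there are $M,\bar\mu>0$ such that the following holds for $0<\mu\le\bar\mu$. Every run of $K$ steps on problem (7), started at (8), with targets in $[0,\mu]$ and lengths in $(0,1]$, ends at a point with*

$$\text{gap}\ \ge\ \|u\|^2\ \ge\ \mu^{\omega_K(a)}/M.$$

*If $a=\frac12$ and all steps are full, the exponent may be replaced by $1$.*

**Proof.** Let $a>\frac12$. In block $0$ we have $s_0=u_0$, so (5) gives $\tilde u_0\ge(1-\frac1{2a})u_0$ at every step. This is the classical double-root argument, and it proves the bound with exponent $1$.

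Let $a\le\frac12$, and take $(\eta,\zeta)$ as in Lemma 3.2. If the assertion fails, there is a sequence of runs with $\mu\to0$ whose final points satisfy $\|u\|^2=o(\mu^{\omega_K(a)})$. At the start, all blocks are regular for $U=\sqrt\mu$ and $T=\mu$.

We apply Lemma 3.1 to the steps in turn, passing to subsequences. Suppose that it has been applied $k\le K$ times, and complete the resulting elements of $\Theta$ arbitrarily to some $\pi\in\Theta^K$. By Lemma 3.2, some block does not vanish under $\pi$. Inductively, each of the first $k$ images of its profile is a limit of positive vectors and has no zero component. This block is therefore regular after $k$ steps. So the process continues to the end, and some block is regular after $K$ steps.

We now track estimates of the form $U^2\gtrsim\mu^D$ and $T\gtrsim\mu^E$. They hold initially with $(D,E)=(1,1)$. The alternatives $(\mathsf P)$ and $(\mathsf C)$ of Lemma 3.1 transform $(D,E)$ by the maps of the same names in (6). The final $D$ is thus at most $\omega_K(a)$. The regular block gives

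$$\|u\|^2\gtrsim U^2\gtrsim\mu^{\omega_K(a)},$$

a contradiction.

For full steps with $a=\frac12$ we have $\beta=1$. By the proof of Lemma 3.1, alternative $(\mathsf C)$ then holds at every step, and $(D,E)$ remains $(1,1)$. $\square$

**Remark 3.4.** The primal objective error is $\frac12\|u\|^2$, so it obeys the same bound. The restriction of the targets to $[0,\mu]$ was used only to make them tend to zero with $\mu$. The last assertion of the theorem covers the algorithm of [1] with any rule for decreasing the barrier parameter.

## 4 Description of an optimal scheme and its convergence analysis

Let $0<a\le\frac12$. We show that the letters $\mathsf P$ and $\mathsf C$ can be realized on every problem, as a predictor and a corrector in the sense of [8].

### 4.1 The scheme

The input is a pair in $\mathcal N(\tau,\mu)$, a constant $\Gamma>0$, and a word of length $K$ that ends with $\mathsf C$ and attains $\omega_K(a)$.

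> **begin**
>
> $\quad\lambda:=\mu$; $\ \nu:=\mu$;
>
> $\quad$**for** each letter of the word, in order, **do**
>
> $\qquad$**if** the letter is $\mathsf P$ **then**
>
> $\qquad\quad\varepsilon:=\Gamma\sqrt\lambda$; take the step with target $0$ and length $a(1-\varepsilon)$;
>
> $\qquad\quad\lambda:=(1+\varepsilon)^2\lambda/4$; $\ \nu:=\varepsilon\nu$;
>
> $\qquad$**else**
>
> $\qquad\quad$take the step with target $\nu$ and length $2a$;
>
> $\qquad\quad\lambda:=\lambda^{1-2a}\nu^{2a}$;
>
> **end**

For $a=\frac12$, the corrector is the full step of [1]. The scheme does not estimate the optimal partition.

### 4.2 Convergence analysis

The optimal pairs form a nonempty convex set. Choose one, $(x^*,z^*)$, with maximal support. In the analysis only, exchange the names of $x_i$ and $z_i$ whenever $z_i^*>0$. This preserves (5), the neighborhoods, and the inequality $p^Tq\ge0$ on $\mathcal L$. We then have a partition $B\cup J$ of the indices such that $x^*_B>0$ and every optimal pair has $x_J=0$ and $z=0$. Either set may be empty.

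For $0<\nu\le\lambda\le1$, an interior pair has *levels $(\lambda,\nu)$ with constant $L$* if the numbers

$$x_i,\ \ z_i/\nu\quad(i\in B),\qquad x_i/\sqrt\lambda,\ \ z_i/\sqrt\lambda\quad(i\in J)$$

all lie in $[1/L,L]$. For such a pair, put $\ell_i=\nu$ on $B$, $\ell_i=\lambda$ on $J$, and $v=\sqrt{w/\ell}$. In Lemmas 4.2–4.4, the implied constants and the meaning of "small" depend only on the problem, $a$ and $L$.

The first estimate is known; see, e.g., [5, 10]. We include its short proof.

**Lemma 4.1.** *There is a constant $L_0$ such that, for $0<\mu\le1$, every pair in $\mathcal N(\frac12,\mu)$ has levels $(\mu,\mu)$ with constant $L_0$.*

**Proof.** We have $\mu/4\le x_iz_i\le9\mu/4$. If $(x^\circ,z^\circ)$ is a fixed interior pair, monotonicity gives $x^Tz^\circ+z^Tx^\circ\le x^Tz+(x^\circ)^Tz^\circ$. So $(x,z)$ is bounded.

The quadratic form $p^Tq$ is nonnegative on $\mathcal L$, and hence equals $\|H(p,q)\|^2$ there for some linear map $H$. On $\mathcal M$ we thus have

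$$x^Tz=\|H(x-x^*,z)\|^2+(x^*)^Tz.$$

It follows that $z_B=O(\mu)$ and $H(x-x^*,z)=O(\sqrt\mu)$. By the same identity, the nonempty polyhedron

$$\{(x',z')\in\mathcal M:\ x',z'\ge0,\ z'_B=0,\ H(x'-x^*,z')=0\}$$

consists of optimal pairs. Hoffman's theorem [4] bounds the distance to a fixed nonempty polyhedron by a constant times the violation of its constraints. Hence $x_J$ and $z_J$ are $O(\sqrt\mu)$. The lower estimates follow from the upper ones and $x_iz_i\ge\mu/4$. $\square$

The next lemma estimates a step separately on $B$ and on $J$. It applies even when $\nu$ is much smaller than $\lambda$.

**Lemma 4.2.** *Let $(x,z)$ have levels $(\lambda,\nu)$ with constant $L$. Let $(\tilde x,\tilde z)\in\mathcal M$ satisfy $\tilde x/x+\tilde z/z=r$ for a vector $r=O(1)$, and put $f=\sqrt w\,(\tilde x/x-\tilde z/z)$. There is an orthogonal projector $\Pi$ on $\mathbb R^B$, with $\Pi\sqrt{w_B}=0$, such that*

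$$f_B=(2\Pi-I)\big(\sqrt w\,(r-2e)\big)_B+O(\sqrt{\nu\lambda}). \tag{14}$$

*Moreover, for every $\kappa\in[0,1]$,*

$$\|f_J\|\le\big\|\big(\sqrt w\,(r-2\kappa e)\big)_J\big\|+O(\nu). \tag{15}$$

**Proof.** Let $\mathcal L_0=\{p:(p,0)\in\mathcal L,\ p_J=0\}$. Every $(p',q')\in\mathcal L$ has the following two properties.

(a) $p^Tq'=0$ for all $p\in\mathcal L_0$. Indeed, $(p'+\theta p)^Tq'\ge0$ for all real $\theta$.

(b) $\|p'-p\|=O(\|p'_J\|+\|q'\|)$ for some $p\in\mathcal L_0$. Indeed, $\mathcal L_0\times\{0\}$ is the kernel of the linear map $(p',q')\mapsto(p'_J,q')$ on $\mathcal L$.

Put $d_x=\sqrt w(\tilde x-x)/x$ and $d_z=\sqrt w(\tilde z-z)/z$. Then

$$d_x+d_z=\sqrt w\,(r-2e)=O(\sqrt\lambda),\qquad d_x^Td_z\ge0.$$

So $d_x$ and $d_z$ are $O(\sqrt\lambda)$, and hence so are $(\tilde x-x)_J$ and $\tilde z-z$. By (b), $\tilde x-x=p+O(\sqrt\lambda)$ for some $p\in\mathcal L_0$.

Let $\Pi$ project orthogonally onto $\{(\sqrt w\,p/x)_B:p\in\mathcal L_0\}$. Since $\sqrt w/x=O(\sqrt\nu)$ on $B$, we obtain $(I-\Pi)(d_x)_B=O(\sqrt{\nu\lambda})$. Property (a), applied to $(x-x^*,z)$ and to $(\tilde x-x,\tilde z-z)$, gives $\Pi\sqrt{w_B}=0$ and $\Pi(d_z)_B=0$. Therefore

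$$(d_x)_B=\Pi(d_x+d_z)_B+O(\sqrt{\nu\lambda}).$$

As $f=2d_x-(d_x+d_z)$, this proves (14). In particular $f_B=O(\sqrt\nu)$, and so $\tilde z_B=O(\nu)$.

For (15), let $g=(\sqrt w\,(r-2\kappa e))_J$ and

$$(p',q')=(\tilde x-x^*,\tilde z)-\kappa(x-x^*,z)\in\mathcal L.$$

On $J$ we have $\sqrt w\,p'/x=(g+f_J)/2$ and $\sqrt w\,q'/z=(g-f_J)/2$. Hence

$$4(p'_J)^Tq'_J=\|g\|^2-\|f_J\|^2,\qquad\|p'_J\|+\|q'_J\|=O(\|g\|+\|f_J\|).$$

Also $q'_B=O(\nu)$. With $p$ chosen as in (b), monotonicity and (a) give

$$\|f_J\|^2-\|g\|^2\le4(p'-p)_B^Tq'_B=O\big(\nu(\|f_J\|+\|g\|+\nu)\big).$$

If $\|f_J\|\le\nu$, then (15) is clear. Otherwise, divide by $\|f_J\|+\|g\|$. $\square$

We first apply this estimate to the predictor.

**Lemma 4.3.** *Let $(x,z)$ have levels $(\lambda,\nu)$ with constant $L$. Let $0<\varepsilon<1$, with $\sqrt\lambda/\varepsilon$ small. The step with target $0$ and length $a(1-\varepsilon)$ gives an interior pair with levels $\big((1+\varepsilon)^2\lambda/4,\ \varepsilon\nu\big)$ and constant $3L$. For this pair, $\tilde v=v+O(\sqrt\lambda/\varepsilon)$.*

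**Proof.** Here $r=(1+\varepsilon)e$. By (14), $f_B=(1-\varepsilon)\sqrt{w_B}+O(\sqrt{\nu\lambda})$. Thus

$$\tilde x_i/x_i=1+O(\sqrt\lambda),\qquad\tilde z_i/z_i=\varepsilon+O(\sqrt\lambda)\qquad(i\in B).$$

By (15) with $\kappa=(1+\varepsilon)/2$, we have $f_J=O(\nu)$. So on $J$ both ratios equal $(1+\varepsilon)/2+O(\sqrt\lambda)$. All four relative errors are $O(\sqrt\lambda/\varepsilon)$, which gives the assertions. The new levels are correctly ordered because $4\varepsilon\le(1+\varepsilon)^2$. $\square$

Next we treat the corrector. For $a=\frac12$, its result depends only on the ratios $x_i/z_i$ and on the target. It coincides with the linearized point in Permenter's log-domain method [11].

**Lemma 4.4.** *Let $(x,z)$ have levels $(\lambda,\nu)$ with constant $L$. Suppose that $\lambda$ is small and $\delta=\|e-v\|\le\frac14$. The step with target $\nu$ and length $2a$ gives an interior pair with levels $(\lambda^{1-2a}\nu^{2a},\nu)$ and constant $3L$. For this pair,*

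$$\|e-\tilde v\|\le2\delta+O(\sqrt\lambda).$$

*If $a=\frac12$, then also $\|e-\tilde v\|\le\frac19$.*

**Proof.** Put

$$\kappa_i=(\nu/\ell_i)^a,\qquad\bar v=v^{1-2a},\qquad h_i=\frac{f_i}{2\kappa_i\sqrt{\ell_i}}.$$

Then $\kappa_i=1$ on $B$, and $\kappa_i$ is constant on $J$. The claimed new levels are the numbers $\kappa_i^2\ell_i$, and they are at least $\nu$. By (5), $r_i=2\kappa_iv_i^{-2a}$, so

$$\sqrt{w_i}\,(r_i-2\kappa_i)=2\kappa_i\sqrt{\ell_i}\,(\bar v_i-v_i).$$

Each $\bar v_i$ lies between $v_i$ and $1$. Since $2\Pi-I$ is orthogonal, (14) and (15) give

$$\|h\|\le\|\bar v-v\|+O(\sqrt\lambda)\le\delta+O(\sqrt\lambda).$$

For small $\lambda$ this is at most $\frac13$. Now

$$\frac{\tilde x_i}{x_i}=\kappa_i\frac{\bar v_i+h_i}{v_i},\qquad\frac{\tilde z_i}{z_i}=\kappa_i\frac{\bar v_i-h_i}{v_i},$$

and the fractions $(\bar v_i\pm h_i)/v_i$ lie in $[\frac13,3]$. This proves positivity and the assertion about the levels.

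Finally, $\tilde v_i^2=\bar v_i^2-h_i^2$, so $|\tilde v_i-\bar v_i|\le|h_i|$ and $\|e-\tilde v\|\le\delta+\|h\|$. If $a=\frac12$, then $\bar v=e$ and $0\le1-\tilde v_i\le h_i^2$. In that case $\|e-\tilde v\|\le\|h\|^2\le\frac19$. $\square$

These lemmas show that the scheme matches Theorem 3.3.

**Theorem 4.5.** *Let $0<a\le\frac12$, $K\ge1$ and $\tau=2^{-K-3}$. For every problem satisfying (PSD), (IPC) and (FR), there are $\Gamma,M,\bar\mu>0$ such that the following holds for $0<\mu\le\bar\mu$. From every start in $\mathcal N(\tau,\mu)$, the scheme produces a run with targets in $[0,\mu]$ and final gap at most $M\mu^{\omega_K(a)}$.*

*For $a=\frac12$ one may take $\tau=\frac18$. The final pair then lies in $\mathcal N(\frac18,\mu')$ with $\mu'\le M\mu^{\omega_K(1/2)}$, so the scheme can be repeated.*

**Proof.** By Lemma 4.1, the start has levels $(\mu,\mu)$ with constant $L_0$. We use Lemmas 4.3 and 4.4 with the implied constants belonging to $L=3^KL_0$. These do not depend on $\Gamma$.

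In each predictor, $\sqrt\lambda/\varepsilon=1/\Gamma$. Choose $\Gamma$ large and then $\bar\mu$ small. We can thereby ensure that $\varepsilon<1$ and $\nu\le\lambda\le\mu$ throughout, that the smallness conditions hold, and that each error term in the estimates for $\tilde v$ has norm at most $\tau$. By induction, after $k\le K$ steps the pair has the current levels with constant $3^kL_0$, and

$$\|e-v\|\le(2^{k+1}-1)\tau\le\tfrac14.$$

So all iterates are interior.

The updates of $\lambda$ and $\nu$ preserve the estimates $\lambda=O(\mu^D)$ and $\nu=O(\mu^E)$, where $(D,E)$ follows (6) and the constants may now depend on $\Gamma$. The final gap is therefore $O(\lambda)=O(\mu^{\omega_K(a)})$.

For $a=\frac12$ and $\tau=\frac18$, choose $\Gamma$ so that each predictor changes $v$ by at most $1/(8K)$ in norm. Then $\|e-v\|\le\frac14$ before every corrector. After it, $\|e-v\|\le\frac19$ and $\lambda=\nu$. The word ends with $\mathsf C$, so we take $\mu'$ to be the final $\nu$. $\square$

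The starts (8) enter every neighborhood of the central path for a nonempty open set of $(\eta,\zeta)$. For $a>\frac12$, order one is attained by sufficiently short steps. Combining Lemma 2.2 with Theorems 3.3 and 4.5 therefore gives the final result.

**Theorem 4.6.** *Let $\varphi(t)=t^a$ with $a>0$, and let $K\ge1$. With step lengths in $(0,1]$, the largest order attainable in $K$ steps (Definition 2.1) on every problem satisfying (PSD), (IPC) and (FR) is exactly $\omega_K(a)$. For $K\ge2$, it is maximized only at $a=\frac12$. In particular, guaranteeing an order $p>1$ requires at least $3\log_2p$ steps with any power, and $3\lceil\log_2p\rceil$ steps suffice with the square root.*

## 5 Conclusion

We have found the exact worst-case $K$-step order of damped Newton steps for all power transformations of the centering equations. A fixed number of the full steps used in [1] has order one, whatever the barrier updates. Allowing damped steps raises the best order per step to $\sqrt[3]2$, without strict complementarity. Problem (7) shows that no choice of targets in $[0,\mu]$, lengths in $(0,1]$ or fixed power does better.

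The lower bound has three limitations. Its constants and the size of the example depend on $K$, so it does not bound the order of an infinite run on one fixed problem. Its starting points are generic, and exactly central starts may allow more cancellation. Finally, we have not treated steps longer than the Newton step, or transformations other than powers.

## REFERENCES

[1] M. Achache, *A new primal-dual path-following method for convex quadratic programming*. Computational and Applied Mathematics, **25** (2006), 97–110.

[2] Zs. Darvay, *A new algorithm for solving self-dual linear programming problems*. Studia Universitatis Babeş-Bolyai, Series Informatica, **47**(1) (2002), 15–26.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press (1998).

[4] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*. Journal of Research of the National Bureau of Standards, **49** (1952), 263–265.

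[5] T. Illés, J. Peng, C. Roos and T. Terlaky, *A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems*. SIAM Journal on Optimization, **11** (2000), 320–340.

[6] H.T. Kung and J.F. Traub, *Optimal order of one-point and multipoint iteration*. Journal of the ACM, **21** (1974), 643–651.

[7] S. Mizuno, *A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition*. Mathematics of Operations Research, **21** (1996), 382–400.

[8] S. Mizuno, M.J. Todd and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*. Mathematics of Operations Research, **18** (1993), 964–981.

[9] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*. arXiv:2611.07080 (2026).

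[10] R.D.C. Monteiro and S.J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*. Computational Optimization and Applications, **3** (1994), 131–155.

[11] F. Permenter, *Log-domain interior-point methods for convex quadratic programming*. arXiv:2212.02294 (2022).

[12] J. Stoer, M. Wechs and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*. Mathematics of Operations Research, **23** (1998), 832–862.

[13] J.F. Sturm, *Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists*. Mathematics of Operations Research, **24** (1999), 72–94.

[14] A.J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*. Journal of the American Mathematical Society, **9** (1996), 1051–1094.

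[15] Y. Ye and K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*. Mathematical Programming, **62** (1993), 537–551.
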